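\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cnl}{C_\tau^{\mathrm{nl}}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bR}{\mathbf{R}}

\begin{document}

\title{On the Capacity of Nanopore Channels With Erasures: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the noisy nanopore channel with $q$ bases, memory length $\tau$, and erasure probability $\epsilon\in(0,1)$. A theorem of Rameshwar and Weinberger (2025) states that its capacity is at least the noise-free capacity of inputs without self-loops, less $O(\tau\epsilon^\tau)$, and that the capacity tends to $1$ as $\tau$ grows. We first give a one-page proof that, for every duplication law of finite mean, the capacity is at least $1-O(\tau\max\{\epsilon,1/q\}^\tau)$. This yields the limit for all $\epsilon$, and the stated bound for all $\epsilon\geq 1/q$. The proof uses uniform inputs and one first-moment computation. We then show that the restriction on $\epsilon$ is necessary: for each $\epsilon<1/q$, the stated bound is false for some duplication law of finite support.
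\end{abstract}

\section{Introduction}

A nanopore sequencer reads a DNA strand through a sliding window of $\tau$ bases, and measures each window, or $\tau$-mer, a random number of times. Following early modelling work in \cite{mao}, McBain, Viterbo, and Saunderson \cite{mcbain1} described this process by the \emph{noisy nanopore channel} (NNC), in which $\tau$-mers are duplicated and then corrupted by memoryless noise. A coding theorem for the NNC appears in \cite{mcbain2}, and the recent work \cite{mcbain3} bounds its information rates under Gaussian noise and geometric duplication.

Rameshwar and Weinberger \cite{rw} obtained several bounds for the NNC. Our subject is their main result on long $\tau$-mers \cite[Thm.~V.1]{rw}. For erasure probability $\epsilon$ and a fixed duplication law, it asserts that the capacity $C^{(\tau)}$ satisfies
\begin{equation}\label{eq:claim}
C^{(\tau)}\geq \Cnl-O(\tau\epsilon^\tau),
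\end{equation}
and that $C^{(\tau)}\to1$ as $\tau\to\infty$. Here $\Cnl\leq 1$ is the noise-free capacity of inputs in which consecutive $\tau$-mers differ. The argument in \cite{rw}, the only one known to us, combines a maxentropic constrained source, a decoder that fills in bursts of erasures, Fano's inequality, and a comparison of Perron eigenvalues across values of $\tau$. The decoder, however, needs to know how far the window has moved during a burst, and duplications conceal this distance.

In this paper, we work with uniform inputs and bound the cost of learning these distances. The receiver lists the shifts that are compatible with two successive unerased $\tau$-mers, and is told the \emph{rank} of the true shift in the list. This rank is rarely nonzero, so its entropy is small. For $q$ bases and duplications of finite mean, we obtain $C^{(\tau)}\to1$ for every $\epsilon$, and \eqref{eq:claim} for every $\epsilon\geq1/q$. No constrained source, eigenvalue estimate, or block error analysis is needed.

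We do not prove \eqref{eq:claim} for $\epsilon<1/q$, because it is false there in general. For each such $\epsilon$, we construct a duplication law of finite support for which $C^{(\tau)}$ falls below $\Cnl$ by an amount of order $q^{-\tau}$. We also show that no law of finite mean loses more than this order.

Our tools have precedents. Charging for auxiliary sequences that restore synchronization is a standard device for deletion and insertion channels; see, e.g., \cite{vtr}. Merging reads by their overlaps is central to shotgun sequencing \cite{mbt,rvs}. For sequences of $\tau$-mers, Chee et al.\ \cite{chee} correct synchronization errors by constraining the input. Closest to our argument, Xie and Chen \cite{xie} use the smallest compatible shift in an adversarial model, and trace its failures to periodic substrings. Our counterexample follows the run-length and duality approach to noiseless sticky channels \cite{mitz,cr}, which Kova\v{c}evi\'c \cite{kov} recently used to obtain exact capacities. We claim no novelty for that approach, or for the convolution inequality that we use with it. Our contributions are the rank argument and the refutation of \eqref{eq:claim} for $\epsilon<1/q$.

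\section{Notation and Preliminaries}

\subsection{Notation}
The bases form an alphabet $\mathcal X$ of size $q\geq2$. Logarithms and entropies are to base $q$, and $\ln$ is the natural logarithm. We write $[m]=\{1,\ldots,m\}$, and $b^r$ for $r$ copies of a letter $b$. A \emph{run} is a maximal block of equal letters. We use Gibbs' inequality in the form $H(U\mid V)\leq\E[-\log Q(U\mid V)]$, valid for every conditional distribution $Q$.

\subsection{Channel Model}
Let $n=m+\tau-1$. A string of bases $B^n=(B_1,\ldots,B_n)$ defines the input $S^m=(S_1,\ldots,S_m)$, where $S_i=(B_i,\ldots,B_{i+\tau-1})$. The channel replaces $S_i$ by $K_i\geq1$ copies of itself, where the $K_i$ are i.i.d.\ with law $P_K$ and independent of the input. Each copy is then independently replaced by the symbol $?$ with probability $\epsilon\in(0,1)$. We call the output $\bY$. The parameters $q$, $\epsilon$, and $P_K$ do not vary with $\tau$.

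A position $i\in[m]$ is \emph{lost} if all copies of $S_i$ are erased. Positions are lost independently, each with probability
\[
\delta:=\E[\epsilon^K]\leq\epsilon .
\]

\subsection{Channel Capacity}
As in \cite{rw}, we study
\begin{equation}\label{eq:cap}
C^{(\tau)}=\sup\ \lim_{m\to\infty}\frac1m I(S^m;\bY),
\end{equation}
where the supremum is over stationary, irreducible, aperiodic Markov inputs of the above form. Its operational meaning comes from \cite[Thm.~4]{mcbain2}; our proofs use only the expression \eqref{eq:cap}. Since $H(S^m)\leq n$, we have $C^{(\tau)}\leq1$.

A self-loop, $S_i=S_{i+1}$, amounts to $\tau+1$ consecutive equal bases. Thus $\Cnl$, written $C_\tau^{\text{no-noise, no-loop}}$ in \cite{rw}, is the exponential growth rate of the number of strings whose runs have length at most $\tau$. In particular, $\Cnl\leq1$.

\subsection{Organization of the Paper}
Section~\ref{sec:lower} contains the entire short proof. Section~\ref{sec:upper}, which is independent of it, gives the counterexample. The appendix removes the factor $\tau$ from the lower bound.

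\section{Achievable Rates With Uniform Inputs}\label{sec:lower}

Let $\theta:=\max\{\epsilon,1/q\}$. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Suppose that $\E[K]<\infty$. There is a constant $c$, depending only on $P_K$, such that for all $\tau\geq1$,
\[
C^{(\tau)}\geq1-c\,\tau\theta^\tau\geq\Cnl-c\,\tau\theta^\tau .
\]
Hence $\lim_{\tau\to\infty}C^{(\tau)}=1$ for every $\epsilon\in(0,1)$, and \eqref{eq:claim} holds whenever $\epsilon\geq1/q$.
\end{theorem}

Throughout this section the bases are i.i.d.\ and uniform. This input is admissible in \eqref{eq:cap} and has $H(S^m)=n$, so it suffices to show that $H(S^m\mid\bY)\leq mc\tau\theta^\tau+o(m)$.

\subsection{Overlaps of Uniform $\tau$-mers}
We say that a shift $d\geq0$ \emph{fits} a pair $(v,v')$ of $\tau$-mers if the last $\tau-d$ letters of $v$ are the first $\tau-d$ letters of $v'$. By convention, every $d\geq\tau$ fits. The true shift $e$ always fits $(S_i,S_{i+e})$. The other shifts are controlled by a familiar fact.

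\begin{lemma}\label{lem:fit}
For distinct $d,e\geq0$, the shift $d$ fits $(S_i,S_{i+e})$ with probability at most $\theta^{\tau-d}$.
\end{lemma}
\begin{proof}
The bound is trivial for $d\geq\tau$. Otherwise, the event is that $B_{i+d+k}=B_{i+e+k}$ for $k=0,\ldots,\tau-d-1$. In each equation, the base with the larger index appears in no earlier equation. The probability is therefore $q^{-(\tau-d)}\leq\theta^{\tau-d}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $V_1,\ldots,V_N$ be the unerased symbols of $\bY$, and let $J_1\leq\cdots\leq J_N$ be the input positions from which they were copied. The sequence $\bJ=(J_1,\ldots,J_N)$ is independent of the bases, and $\E[N]\leq m\E[K]$.

The pair $(\bY,\bJ)$ reveals $S_i$ at every position that is not lost. Apart from at most $2\tau$ bases at the ends, each base lies in $\tau$ of the $\tau$-mers, and so stays hidden with probability $\delta^\tau$. Hence
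\begin{equation}\label{eq:cover}
H(S^m\mid\bY,\bJ)\leq m\delta^\tau+2\tau\leq m\theta^\tau+2\tau .
\end{equation}
If $K=1$ almost surely, then $\bY$ determines $\bJ$, and we may take $c=1$. We therefore assume that $\Pr[K>1]>0$, so that $\delta<\epsilon$.

For $1\leq j<N$, define the gap $D_j:=J_{j+1}-J_j$ and its rank
\[
R_j:=\#\{d:\ 0\leq d<D_j,\ d\text{ fits }(V_j,V_{j+1})\}.
\]
Then $D_j$ is the $(R_j+1)$-th smallest shift that fits $(V_j,V_{j+1})$. Thus $\bY$, $J_1$, and $\bR=(R_j)_{j<N}$ determine $\bJ$, where we set $J_1=1$ if $N=0$. By \eqref{eq:cover},
\begin{equation}\label{eq:split}
H(S^m\mid\bY)\leq H(\bR\mid\bY)+m\theta^\tau+2\tau+\log m .
\end{equation}

We next bound the sum of the ranks. If $D_j>d\geq0$, then position $J_j$ is not lost and the following $d$ positions are lost. Distinct such $j$ have distinct $J_j$, so
\begin{equation}\label{eq:gaps}
\E\big[\#\{j:D_j>d\}\big]\leq m(1-\delta)\delta^d .
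\end{equation}
Conditioning on $\bJ$ and applying Lemma~\ref{lem:fit}, we get
\begin{equation}\label{eq:moment}
\E\Big[\sum_jR_j\Big]\leq m(1-\delta)\sum_{d\geq0}\delta^d\theta^{\tau-d}
=m\theta^\tau\,\frac{1-\delta}{1-\delta/\theta}\leq m\theta^\tau\,\frac{\E[K]}{\Pr[K>1]} .
\end{equation}
The last step uses $1-\delta\leq(1-\epsilon)\E[K]$ and $1-\delta/\theta\geq\E[1-\epsilon^{K-1}]\geq(1-\epsilon)\Pr[K>1]$.

Finally, consider the geometric law $Q(r)=(1-q^{-\tau})q^{-\tau r}$ on $r\geq0$. Since $-\log(1-x)\leq2x$ on $[0,1/2]$, we have $-\log Q(r)\leq2\theta^\tau+\tau r$. As $\bY$ determines $N$, Gibbs' inequality for the product law $\prod_jQ(r_j)$ gives
\begin{equation}\label{eq:gibbs}
H(\bR\mid\bY)\leq2\theta^\tau m\E[K]+\tau\,\E\Big[\sum_jR_j\Big].
\end{equation}
Combining \eqref{eq:split}, \eqref{eq:moment}, and \eqref{eq:gibbs} proves the theorem, with $c=1+2\E[K]+\E[K]/\Pr[K>1]$.
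\end{proof}

Another choice of $Q$ gives the following refinement, which is proved in the appendix.

\begin{proposition}\label{prop:sharp}
If $\E[K]<\infty$, then $C^{(\tau)}\geq1-O(\theta^\tau)$, where the implied constant depends on $q$, $\epsilon$, and $P_K$.
\end{proposition}

\section{A Counterexample for Small Erasure Probabilities}\label{sec:upper}

In this section, we show that $\theta$ cannot be replaced by $\epsilon$ in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:counter}
For every $q\geq2$ and $\epsilon\in(0,1)$, there are a law $P_K$ of finite support and a constant $c'>0$ such that, for all sufficiently large $\tau$,
\[
C^{(\tau)}\leq\Cnl-c'q^{-\tau}.
\]
Hence, if $\epsilon<1/q$, then \eqref{eq:claim} fails for this law.
\end{theorem}

The loss comes from short bursts of erasures. Let $\tau\geq2$ and $a\neq b$, and suppose that $P_K(1)P_K(2)>0$. The two input segments
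\[
(ab^{\tau-1},\ b^{\tau-1}a)\qquad\text{and}\qquad(ab^{\tau-1},\ b^\tau,\ b^{\tau-1}a)
\]
have no self-loops, yet both can produce $(ab^{\tau-1},\,?,\,b^{\tau-1}a)$. Even one erasure therefore cannot always be filled in from its neighbours, as the decoder of \cite[Sec.~V-B]{rw} requires. To prove the theorem, we must also ensure that inputs with self-loops cannot make up this loss.

\subsection{An Upper Bound via Runs}
For $g\geq0$, let $W_g$ be the law of the word over $\{\alpha,\beta,?\}$ obtained from $\alpha^{K_0}\beta^{K_1+\cdots+K_g}$ by erasing each letter independently with probability $\epsilon$. Here the $K_i$ are i.i.d.\ with law $P_K$. For $z\in(0,1)$, define
\[
M(z):=\sum_w\sup_{g\geq0}z^gW_g(w),\qquad
F(z):=(q-1)\Big(\sum_{r=1}^{\tau-2}z^r+z^{\tau-1}M(z)\Big).
\]
The function $M$ does not depend on $\tau$. It is at most $1/(1-z)$, and it is continuous because $|M(z)-M(z')|\leq\sum_g|z^g-z'^g|$.

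\begin{lemma}\label{lem:upper}
Let $P_K$ have finite support and let $\tau\geq2$. If $F(z)\leq1$, then $C^{(\tau)}\leq-\log z$.
\end{lemma}
\begin{proof}
Let $B^n$ have any distribution. Prepend $\tau-1$ copies of a new letter, so that every base ends a $\tau$-mer, and let $\bY'$ be the channel output for these $n$ $\tau$-mers. We obtain $\bY$ by deleting from $\bY'$ a prefix whose length is bounded independently of $m$. Hence $I(S^m;\bY)\leq I(B^n;\bY')+O(1)$ as $m\to\infty$.

For each run $b^r$ of $B^n$, we form a \emph{report}. If $r\leq\tau-2$, the report is $(b,r)$. If $r=\tau-1+g$ with $g\geq0$, then the last $g+1$ of the $\tau$-mers ending in the run are $\alpha:=ab^{\tau-1}$ and $g$ copies of $\beta:=b^\tau$, where $a$ precedes the run. The report is then $(b,w)$, where $w$ is the output of these $\tau$-mers, written over $\{\alpha,\beta,?\}$. Given $B^n$, the reports are independent, and $w\sim W_g$.

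The list $\Gamma$ of reports determines the string obtained by shortening every longer run to length $\tau-1$. A $\tau$-mer contains at most $\tau-1$ letters from runs before the one in which it ends. So $\Gamma$ determines the meaning of each $\alpha$ and $\beta$, all the remaining $\tau$-mers, and their order relative to the words $w$. We can thus simulate $\bY'$ from $\Gamma$ by passing the remaining $\tau$-mers through the channel. It follows that
\[
I(B^n;\bY')\leq I(B^n;\Gamma)\leq\log A,\qquad A:=\sum_\gamma\max_{x\in\mathcal X^n}P(\gamma\mid x).
\]
The second inequality is Gibbs' inequality for $H(\Gamma)$, with the normalized maximum likelihood law $Q(\gamma)=\max_xP(\gamma\mid x)/A$ of \cite{shtarkov}.

Give a report $(b,r)$ the weight $z^r$, and a report $(b,w)$ the weight $z^{\tau-1}\sup_gz^gW_g(w)$. The run lengths of $x$ add up to $n$, so $z^nP(\gamma\mid x)$ is at most the product of the weights of the reports in $\gamma$. The reports with a given letter have total weight $F(z)/(q-1)$. Summing over lists of $k$ reports, in which adjacent letters differ, we obtain
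\[
z^nA\leq\sum_{k=1}^nq(q-1)^{k-1}\Big(\frac{F(z)}{q-1}\Big)^k\leq2n .
\]
Thus $\log A\leq-n\log z+\log(2n)$, and the lemma follows from \eqref{eq:cap}.
\end{proof}

We now choose the duplication law.

\begin{lemma}\label{lem:law}
There is a law $P_K$ of finite support for which $M(1/q)<1+1/q$.
\end{lemma}
\begin{proof}
First let $K$ have the Sibuya (or Catalan) law $P$ \cite{sibuya}, whose generating function is
\[
f(t)=1-\sqrt{1-t}=\frac t2+\frac{t^2}8+\cdots .
\]
The identity $f^2=2f-t$ shows that $P*P\leq2P$ pointwise. By induction, the $g$-fold convolution of $P$ is at most $2^{g-1}P$. Hence $W_g\leq2^{g-1}W_1$, and so $q^{-g}W_g\leq W_1/q$, for all $g\geq1$. Therefore
\[
M(1/q)=\sum_w\max\Big\{W_0(w),\frac{W_1(w)}q\Big\}
=1+\frac1q-\sum_w\min\Big\{W_0(w),\frac{W_1(w)}q\Big\}.
\]
The last sum is positive, since $W_0(??)=\epsilon^2/8$ and $W_1(??)=\epsilon^2/4$.

Now replace $K$ by $\min\{K,L\}$. This changes $W_g$ by at most $2(g+1)\Pr[K>L]$ in $\ell^1$ norm. It thus changes $M(1/q)$ by at most $2\Pr[K>L]\sum_{g\geq0}(g+1)q^{-g}\leq8\Pr[K>L]$. The strict inequality survives for large $L$.
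\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}

\begin{proof}
Let $G(z):=(q-1)\sum_{r=1}^\tau z^r$. In a string without self-loops, each run after the first has $q-1$ possible letters and a length in $[\tau]$. Shannon's formula for symbols of unequal durations \cite[Sec.~1]{shannon} therefore gives $\Cnl=-\log z_\tau$, where $z_\tau$ is the positive root of $G(z)=1$. We have $G(1/q)=1-q^{-\tau}$, while $G(z)>1$ for each fixed $z>1/q$ once $\tau$ is large. Hence $z_\tau>1/q$ and $z_\tau\to1/q$.

Take $P_K$ from Lemma~\ref{lem:law}. By continuity, there are $\eta>0$ and $z_*\in(1/q,1)$, independent of $\tau$, such that $M(z)\leq1+z-\eta$ on $[1/q,z_*]$. On this interval,
\[
F(z)\leq G(z)-\eta q^{-\tau}\qquad\text{and}\qquad G'(z)\leq\kappa:=\frac{q-1}{(1-z_*)^2}.
\]
For large $\tau$, the point $z:=z_\tau+\eta q^{-\tau}/\kappa$ lies in the interval, and so $F(z)\leq G(z_\tau)=1$. By Lemma~\ref{lem:upper},
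\[
C^{(\tau)}\leq-\log z\leq-\log z_\tau-\frac{z-z_\tau}{\ln q}=\Cnl-\frac{\eta}{\kappa\ln q}\,q^{-\tau}.
\]
If $\epsilon<1/q$, then $\tau\epsilon^\tau=o(q^{-\tau})$, so this contradicts \eqref{eq:claim}.
\end{proof}

\section{Conclusion and Future Work}

We gave a short proof that uniform inputs achieve rates tending to $1$ over the NNC with erasures and duplications of finite mean, as the memory length grows. The bound \eqref{eq:claim} holds for all such duplication laws if and only if $\epsilon\geq1/q$. For $\epsilon<1/q$, it holds with the error term $O(q^{-\tau})$ instead, and this order cannot be improved in general.

It remains to determine which individual duplication laws satisfy \eqref{eq:claim} when $\epsilon<1/q$. Also, our proof bounds mutual information and does not construct a code; it would be useful to reach these rates with efficient encoding and decoding.

\appendices
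\section{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
We keep the notation of Section~\ref{sec:lower}. If $K=1$ almost surely, then \eqref{eq:cover} suffices, so assume that $\rho:=\sqrt{\delta/\theta}<1$. Given $\bY$, the ranks and the gaps determine each other. We may therefore bound $H(\bR\mid\bY)$ by applying Gibbs' inequality to the gaps.

Let $Q(d\mid v,v')$ be proportional to $(\delta\theta)^d$ on the shifts that fit $(v,v')$. If $e$ fits, then the inequality $\ln(1+x)\leq\sqrt x$ and the subadditivity of the square root give
\[
-\ln Q(e\mid v,v')=\ln\Big(1+\sum_{d\neq e,\ d\text{ fits}}(\delta\theta)^{d-e}\Big)
\leq\sum_{d\neq e,\ d\text{ fits}}(\delta\theta)^{(d-e)/2}.
\]
Take $(v,v')=(V_j,V_{j+1})$ and condition on $\bJ$, with $D_j=e$. By Lemma~\ref{lem:fit}, the right side has mean at most $\theta^\tau(\delta\theta)^{-e/2}/(1-\rho)$. The expected number of $j$ with $D_j=e$ is at most $m\E[K]\delta^{e-1}$; this follows from \eqref{eq:gaps} if $e\geq1$, and from $\E[N]\leq m\E[K]$ if $e=0$. Summing over $e\geq0$ yields
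\[
H(\bR\mid\bY)\leq\frac{m\,\E[K]\,\theta^\tau}{\delta(1-\rho)^2\ln q},
\]
and \eqref{eq:split} completes the proof.
\end{proof}

\end{document}
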